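# How many source observations per stratum does an exponential tilt sensitivity analysis need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the risk of a prediction model in a target population can be estimated under an exponential tilt model with fixed parameter $\eta$. The outcome is binary, the loss is bounded, the covariates define $k$ strata, and the outcome probabilities are unrestricted. When the covariate distributions are known, we determine the minimax error up to a logarithmic factor for every source distribution, target distribution, and loss.

We then assume a non-degenerate loss, target stratum probabilities of order at most $1/k$, and at least $m\asymp n/k$ expected observations per stratum in a source sample of size $n$. For known covariate distributions and $\eta\ne0$, we find an explicit constant $c^*(\eta)$ such that efficient estimation is possible when $m/\log n$ stays above $c^*(\eta)$, and $\sqrt n$-convergence is impossible when it stays below. For an unknown source distribution, the transition occurs between $e^{|\eta|}/16$ and $e^{|\eta|}/\pi^2$. In that case, for $1\le m=o(\log n)$, the minimax error is $\exp\{-(2+o(1))\sqrt{e^{-|\eta|}m\log n}\}$.

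## 1 Introduction

A prediction model is often evaluated for a target population from which no outcomes have been collected. The evaluation then depends on an untestable assumption linking the outcome distributions in the source and target populations. Steingrimsson, Robertson, and Dahabreh [1] proposed varying that assumption through an exponential tilt model. Their augmented estimator is $\sqrt n$-convergent when two products of nuisance estimation errors are $O_P(n^{-1/2})$.

Suppose that the covariates are discrete and that the analyst uses saturated models to avoid misspecification. With about $m$ source observations per stratum, the nuisance errors have order $m^{-1/2}$, so the conditions in [1] call for $m\gtrsim\sqrt n$. Without a tilt, knowing the covariate distributions would remove any requirement on $m$, because weighting is then unbiased [2]. With a tilt, the weights depend on the unknown outcome probabilities. We ask how far any estimator can reduce the requirement on $m$.

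Several literatures bear on this question. Jin and Syrgkanis [3] show that first-order debiasing is optimal for a broad class of functionals when only the nuisance error rates are known. Zeng et al. [4] give minimax rates, up to logarithms, for untilted treatment effects with arbitrarily rare strata. For average effects in panel models, identified sets and biases can shrink exponentially in the number of observations per unit [5–7], so the sufficiency of logarithmically many observations is familiar in that setting. The spectrum of the beta-binomial kernel [8] has been used to obtain minimax rates for smooth mixing densities, including with unequal numbers of trials [9], and for threshold functionals [10]. Errors of the form $\exp\{-\Theta(\sqrt{m\log k})\}$ appear in support size estimation, where Wu and Yang [11] leave the constant in the exponent undetermined. We know of no earlier sharp threshold or sharp exponent for the tilted risk with discrete covariates.

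Here, for binary outcomes and bounded losses, we characterize the minimax error for every known pair of covariate distributions. Under the conditions in Section 2, this gives the exact threshold for $\sqrt n$-convergence, also when $\eta$ is calibrated to a known prevalence and the loss contrast varies across strata. For an unknown source distribution, we find the exact leading constant in the exponent when $1\le m=o(\log n)$, and we locate the transition within a factor $16/\pi^2$.

## 2 Target parameter, design, and conditions

We observe $n$ independent copies of $(X,Y)$ from the source population, with $X\in\{1,\dots,k\}$ and $Y\in\{0,1\}$. Let $f_1$ and $f_0$ be the source and target distributions of $X$, and let $g(x)$ be the source probability of $Y=1$ given $X=x$. Stratum $x$ contains $N_x$ observations, of which $Z_x$ have $Y=1$.

The prediction model is fixed. Its loss is $L_y(x)\in[0,1]$ when $X=x$ and $Y=y$. Write $w=L_1-L_0$ and $\omega=f_0w$. The tilt model of [1] identifies the target risk as

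$$
\phi(\eta)=\sum_x f_0(x)L_0(x)+\sum_x\omega(x)T(g(x)),\qquad T(g)=T_\eta(g)=\frac{e^\eta g}{1+(e^\eta-1)g}.
$$

Allowing estimators to use $f_0$ and $f_1$, define

$$
R(f_1)=\inf_{\widehat\phi}\ \sup_{g\in[0,1]^k}\big\{\mathrm E(\widehat\phi-\phi(\eta))^2\big\}^{1/2}.
$$

Our asymptotic results use two conditions, in which $C_0$ and $\kappa\in(0,1)$ are fixed.

- **A1.** Target distribution and loss: $f_0(x)\le C_0/k$ for all $x$, and $\sum_x|\omega(x)|\ge1/C_0$.
- **A2.** Positivity: $f_1(x)\ge\kappa/k$ for all $x$, and $m:=\kappa n/k\ge1$.

Let $R_{\rm kn}$ be the supremum of $R(f_1)$ over $f_1$ satisfying A2. Let $R_{\rm un}$ be the minimax root mean squared error over $g$ and these $f_1$ when estimators cannot use $f_1$. Thus $R_{\rm un}\ge R_{\rm kn}$. Constants may depend on $\eta$, $\kappa$, $C_0$, and any stated bound on $m/\log n$. The notation $(\log n)^{O(1)}$ denotes a factor lying between two fixed powers of $\log n$.

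We call an estimator *efficient* if, uniformly over $g$ and over $f_1$ satisfying A2,

$$
\widehat\phi-\phi(\eta)=\frac1n\sum_{i=1}^n\frac{\omega(X_i)}{f_1(X_i)}T'(g(X_i))\{Y_i-g(X_i)\}+Rem,\qquad \mathrm E[Rem^2]=o(1/n).\tag{1}
$$

The summand is the source component of the influence function in [1].

Treating $f_0$ as known strengthens our lower bounds, and it is not needed for efficiency. Our efficient estimators have the form $\sum_xf_0(x)\widehat b(x)$, where $\max_x\mathrm E(\widehat b(x)-b(x))^2\to0$ and $b=L_0+wT(g)$. Replacing $f_0$ by the frequencies $\widehat f_0$ in an independent target sample of size $n_0$ therefore adds $\sum_x(\widehat f_0-f_0)(x)b(x)+o_P(n_0^{-1/2})$. This is the target component of the same influence function.

## 3 Estimation with known covariate distributions

### 3.1 Expansion of the sensitivity analysis model

Write $g=(1+\cos\vartheta)/2$, and let $P_j(g)=\cos j\vartheta$ be the shifted Chebyshev polynomials. Put $\rho=\tanh(\eta/4)$. The denominator of $T$ is proportional to $1+2\rho\cos\vartheta+\rho^2$, so the Fourier series of the Poisson kernel gives

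$$
T=t_0+\sum_{j\ge1}t_jP_j,\qquad t_0=\frac{1+\rho}2,\qquad t_j=\frac{1-\rho^2}{2}(-\rho)^{j-1}.\tag{2}
$$

Let $U_j(x)$ be the mean of $P_j$ under the $\mathrm{Beta}(Z_x+\frac12,N_x-Z_x+\frac12)$ distribution. Define

$$
\lambda_j(N)=\prod_{i=0}^{j-1}\frac{N-i}{N+1+i},\qquad \ell_j(x)=\mathrm E[\lambda_j(N_x)],\qquad \sigma_j^2(x)=\frac1{\ell_j(x)}-1.
$$

When $\ell_j(x)>0$, the ratio $U_j(x)/\ell_j(x)$ is unbiased for $P_j(g(x))$. The trade-off between bias and variance at degree $j$ is measured by

$$
K_j=\min_{d\in\mathbb R^k}\Big\{\sum_x|\omega(x)-d_x|+\Big(\sum_xd_x^2\sigma_j^2(x)\Big)^{1/2}\Big\}.
$$

When $\ell_j(x)=0$, we require $d_x=0$ and omit the corresponding variance and estimator terms. With $d_j$ a minimizer, consider

$$
\widehat\phi(\eta)=\sum_x\{f_0(x)L_0(x)+t_0\omega(x)\}+\sum_{j=1}^nt_j\sum_xd_{j,x}\frac{U_j(x)}{\ell_j(x)}.\tag{3}
$$

### 3.2 Minimax error for an arbitrary design

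The first theorem, proved in Appendix A, needs neither A1 nor A2.

**Theorem 1.** *For every $n$, $k$, $f_0$, $f_1$, $\eta$, and loss with values in $[0,1]$,*

$$
\frac16\max_{j\ge1}|t_j|K_j\ \le\ R(f_1)\ \le\ \sum_{j\ge1}\sqrt{5j}\,|t_j|K_j.
$$

*Estimator (3) satisfies the upper bound.*

Write $r=\max_j|t_j|K_j$. Because $K_j\le1$ and $t_j$ decays geometrically, the upper bound is at most $C_\eta\, r\log^{3/2}(1/r)$ when $r>0$. At $\eta=0$, only $j=1$ contributes. Any nonzero tilt involves every degree, and degree $j$ can be learned only from strata containing at least $j$ observations.

### 3.3 The threshold for efficient estimation

For $\eta\ne0$, let $\alpha=\log\coth(|\eta|/4)$ and define

$$
c^*(\eta)=\frac1{\alpha\sinh s},\qquad\text{where } s-\tanh(s/2)=2\alpha.
$$

Let $I(t)=\int_0^t\operatorname{arsinh}(2u)\,du$, and let $J_n>0$ solve $mI(J_n/m)=\log n$. Appendix B proves the following.

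**Theorem 2.** *Assume A1 and A2, and fix $\eta\ne0$.*

1. *If $m=O(\log n)$, then $R_{\rm kn}=\{n^{-1/2}+\tanh(|\eta|/4)^{J_n}\}(\log n)^{O(1)}$.*
2. *If $\limsup m/\log n<c^*(\eta)$, then $R_{\rm kn}\ge n^{-1/2+\delta}$ for some $\delta>0$ and all large $n$.*
3. *If $\liminf m/\log n>c^*(\eta)$, there is an efficient estimator that uses $f_1$.*

For bounded $m$, part 1 gives $R_{\rm kn}=\exp\{-(\alpha+o(1))\log n/\log\log n\}$. An arbitrarily small fixed tilt thus changes the error from $n^{-1/2}$ to one that decays more slowly than every power of $n$.

## 4 Estimation with an unknown source distribution

Interchanging the outcome labels if necessary, take $\eta\ge0$. We select a random subsample of Poisson size and retain each selected observation with probability $e^{\eta(Y-1)}$. The retained outcomes in stratum $x$ are Bernoulli with mean $T(g(x))$. If there are $N'_x$ of them, with average $\bar Y'_x$, we use

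$$
\widehat T_x=(1-e_{N'_x})\bar Y'_x,\qquad \widehat\phi=\sum_x\{f_0(x)L_0(x)+\omega(x)\widehat T_x\}.\tag{4}
$$

Here $e_0=1$, and the other coefficients compensate for empty strata, in the spirit of Good and Toulmin [12]. Appendix C gives the coefficients explicitly and proves the next theorem. Define

$$
z=\pi\sqrt{\frac{e^{-|\eta|}m}{\log n}},\qquad H(z)=\frac2\pi\int_0^{\min(z,1)}\sqrt{1-u^2}\,du.
$$

**Theorem 3.** *Assume A1 and A2, and fix $\eta\in\mathbb R$.*

1. *If $m=O(\log n)$, then*
$$
(1-o(1))H(z)\le\frac{\log(1/R_{\rm un})}{\log n}\le(1+o(1))\min\Big(\frac{2z}\pi,\frac12\Big).
$$
2. *If $m=o(\log n)$, then $R_{\rm un}=\exp\{-(2+o(1))\sqrt{e^{-|\eta|}m\log n}\}$.*
3. *If $\limsup m/\log n<e^{|\eta|}/16$, then $\sqrt n\,R_{\rm un}\to\infty$. If $\liminf m/\log n>e^{|\eta|}/\pi^2$, there is an efficient estimator that does not use $f_1$.*

In the regime of part 2, the tilt has the same leading effect as dividing $m$ by $e^{|\eta|}$.

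Knowledge of $f_1$ strictly lowers the threshold for every $\eta\neq0$. The bound $I(t)\le t^2$ gives $c^*(\eta)\le1/(4\alpha^2)$, and $1/(4\alpha^2)<\coth^2(\alpha/2)/16=e^{|\eta|}/16$. Table 1 includes $|\eta|=1.25$, the largest value used in the application in [1].

**Table 1.** Critical values of $m/\log n$.

| $\lvert\eta\rvert$ | $f_1$ known | $f_1$ unknown |
|---|---|---|
| 0.5 | 0.0055 | between 0.103 and 0.168 |
| 1.25 | 0.061 | between 0.218 and 0.354 |
| 3 | 0.97 | between 1.25 and 2.04 |

## 5 Calibrating the sensitivity parameter to a known prevalence

The authors of [1] suggest choosing $\eta$ so that $\mu(\eta)=\sum_xf_0(x)T_\eta(g(x))$ equals a known prevalence $\mu$. Fix $\mu\in(0,1)$ and $\bar\eta>0$. Define $R_{\rm cal}$ like $R_{\rm kn}$, except that the unknown parameter is now a pair $(g,\eta)$ with $|\eta|\le\bar\eta$ and $\mu(\eta)=\mu$. Appendix D shows that the threshold is that of the largest permitted tilt.

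**Theorem 4.** *Assume A1, A2, and $\operatorname{Var}_{f_0}(w)\ge1/C_0$. If $\limsup m/\log n<c^*(\bar\eta)$, then*

$$
R_{\rm cal}=\tanh(\bar\eta/4)^{J_n}(\log n)^{O(1)},
$$

*which exceeds $n^{-1/2}$ by a power of $n$. If $\liminf m/\log n>c^*(\bar\eta)$, then $R_{\rm cal}=O(n^{-1/2})$.*

## 6 Discussion

Under A1 and A2, the $\sqrt n$-convergence established in [1] can be extended from about $\sqrt n$ observations per stratum to a constant multiple of $\log n$, with the same influence function. For $\eta\ne0$, no estimator can extend it below $c^*(\eta)\log n$, even with both covariate distributions known.

We have not determined the exact threshold when $f_1$ is unknown, because the bounds in Theorem 3 differ when $m\asymp\log n$. The constants in Table 1 are asymptotic and should not be read as sample size recommendations. Our lower bounds also concern unrestricted outcome probabilities, and a correct model that shares information across strata can avoid them.

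## Appendix A. Proof of Theorem 1

Multinomial counts are negatively associated [13]. In particular, for nonnegative nondecreasing functions $h_x$,

$$
\mathrm E\prod_xh_x(N_x)\le\prod_x\mathrm Eh_x(N_x).\tag{A.1}
$$

Suppose that $V_x$ is a function of $(N_x,Z_x)$ and that $\mathrm E[V_x\mid N_x]$ is monotone in $N_x$. Then

$$
\operatorname{Var}\sum_xV_x\le2\sum_x\operatorname{Var}V_x.\tag{A.2}
$$

To see this, note that the $V_x$ are independent given the counts. Split their conditional means into an increasing and a decreasing group. Within each group the covariances are nonpositive by (A.1), and combining the two groups costs at most a factor of two.

Let $\Pi$ be the $\mathrm{Beta}(\frac12,\frac12)$ distribution. Under $\Pi$ the angle $\vartheta$ is uniform, so the $P_j$, $j\ge1$, are orthogonal with mean zero and second moment $1/2$. The first assertion below is classical [8].

**Lemma 1.** *For every $g$, $\mathrm E[U_j(x)\mid N_x]=\lambda_j(N_x)P_j(g(x))$. Moreover,*

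$$
\operatorname{Var}\sum_xd_x\frac{U_j(x)}{\ell_j(x)}\le5j\sum_xd_x^2\sigma_j^2(x).
$$

*Proof:* Fix $N$, and consider the operator that maps a function of $g$ to the sampling expectation of its posterior mean under $\Pi$. This operator is self-adjoint in $L^2(\Pi)$. The posterior mean of $g^j$ is

$$
\prod_{i=0}^{j-1}\frac{Z+\frac12+i}{N+1+i}.\tag{A.3}
$$

Its expectation is a polynomial in $g$ of degree at most $j$, in which $g^j$ has coefficient $\lambda_j(N)$. The orthogonal polynomials $P_j$ are therefore eigenfunctions with eigenvalues $\lambda_j(N)$.

It follows that the $\Pi$-average of $\mathrm E[U_j(x)^2\mid N_x]$ is $\lambda_j(N_x)/2$. Hence the $\Pi$-average of $\operatorname{Var}\{U_j(x)/\ell_j(x)\}$ is $\sigma_j^2(x)/2$. By (A.3), this variance is a nonnegative trigonometric polynomial in $\vartheta$ of degree at most $2j$. Each of its $4j+1\le5j$ Fourier coefficients is bounded in modulus by its average, so it is at most $5j\sigma_j^2(x)/2$ everywhere. Because $\lambda_j$ is nondecreasing, (A.2) completes the proof. ∎

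**Upper bound:** By Lemma 1, the degree-$j$ term of (3) estimates $t_j\sum_x\omega(x)P_j(g(x))$ with root mean squared error at most $\sqrt{5j}\,|t_j|K_j$. This includes $j>n$, where $d_j=0$. Summing over $j$ gives the bound.

**Lower bound:** We use a mixture change of measure, as in [14], centered at a posterior mean. Fix $j$ and write $\ell_x=\ell_j(x)$. The support function of the intersection of the two convex sets below is the infimal convolution of their support functions, so

$$
K_j=\max\Big\{\sum_x\omega(x)\epsilon_x:\ \max_x|\epsilon_x|\le1,\ \ \sum_x\frac{\epsilon_x^2\ell_x}{1-\ell_x}\le1\Big\}.\tag{A.4}
$$

Take a maximizer $\epsilon$. Let $\mathrm E_0$ refer to the prior $\Pi^k$, and let $\mathrm E_1$ refer to the prior with density $\prod_x\{1+\epsilon_xP_j(g(x))\}$ relative to $\Pi^k$. The likelihood ratio of the data is $W=\prod_x\{1+\epsilon_xU_j(x)\}$. Conditioning on the counts and using (A.1),

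$$
\mathrm E_0W^2=\mathrm E\prod_x\Big\{1+\frac{\epsilon_x^2\lambda_j(N_x)}2\Big\}\le\exp\Big(\frac12\sum_x\epsilon_x^2\ell_x\Big)\le e^{1/2}.\tag{A.5}
$$

Suppose that $\widehat\phi$ has maximum root mean squared error $R$, and let $\widetilde\phi$ be the posterior mean of $\phi$ under $\Pi^k$. Then

$$
\mathrm E_0(\widehat\phi-\widetilde\phi)^2+\mathrm E_0(\widetilde\phi-\phi)^2\le R^2.\tag{A.6}
$$

By (2), Lemma 1, and the Cauchy–Schwarz inequality,

$$
\frac{|t_j|}2\Big|\sum_x\omega(x)\epsilon_x(1-\ell_x)\Big|=|\mathrm E_1(\phi-\widetilde\phi)|\le R+|\mathrm E_0[W(\widehat\phi-\widetilde\phi)]|\le(1+e^{1/4})R.
$$

The second term in (A.6) equals $\frac12\sum_x\omega(x)^2\sum_{i\ge1}t_i^2\{1-\ell_i(x)\}$. Keeping only $i=j$ gives

$$
|t_j|\Big|\sum_x\omega(x)\epsilon_x\ell_x\Big|\le\Big\{t_j^2\sum_x\omega(x)^2(1-\ell_x)\Big\}^{1/2}\Big\{\sum_x\frac{\epsilon_x^2\ell_x^2}{1-\ell_x}\Big\}^{1/2}\le\sqrt2R.
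$$

Together, these bounds give $|t_j|K_j\le(2+2e^{1/4}+\sqrt2)R\le6R$. ∎

## Appendix B. Proof of Theorem 2

Write $\ell_j$ and $\sigma_j$ for the values in a stratum with $nf_1(x)=m$. Because $\lambda_j$ is nondecreasing, A2 implies $\sigma_j(x)\le\sigma_j$.

**Lemma 2.** *We have $1/(m+1)\le1-\ell_j\le j^2/m$. For fixed $C$, uniformly over $1\le m,j\le C\log n$,*

$$
\log\ell_j=-mI(j/m)+O(\log\log n).
$$

*Proof:* The product formula gives $1/(N+1)\le1-\lambda_j(N)\le j^2/(N+1)$. For $N\sim\mathrm{Bin}(n,m/n)$, we also have $1/(m+1)\le\mathrm E[1/(N+1)]\le1/m$. This proves the first claim.

Next, $\lambda_j(N)=\binom{2N}{N+j}/\binom{2N}N$. Let $D$ be a sum of $N$ independent steps taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Since $4^N/(2N+1)\le\binom{2N}N\le4^N$,

$$
\Pr[D=j]\le\ell_j\le\mathrm E[(2N+1)1\{D=j\}].
$$

Choose $s$ with $\sinh s=2j/m$, so that $mI(j/m)=sj-m(\cosh s-1)/2$. Bounding the indicator by $e^{s(D-j)}$ gives $\ell_j\le(1+2m+2j)e^{-mI(j/m)}$.

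For the reverse bound, consider the event that the numbers of positive and negative steps are $\lceil me^s/4\rceil$ and $\lceil me^{-s}/4\rceil$. These integers differ by $j$ and are $O(\log n)$. The probability of this event is $1+o(1)$ times its probability for two independent Poisson variables with mean $m/4$. By Stirling's formula, its logarithm is $-mI(j/m)+O(\log\log n)$. ∎

**Part 1:** Taking $d=0$ or $d=\omega$ gives $K_j\le C\min(1,\sigma_j/\sqrt k)$ for every admissible $f_1$. Conversely, put mass $\kappa/k$ on all but one stratum. In (A.4), take $\epsilon_x=\operatorname{sign}(\omega(x))\min(1,\sigma_j/\sqrt k)$ on those strata and zero on the last. By A1, this gives a lower bound of the same order. In particular, the term $j=1$ shows that

$$
R_{\rm kn}\gtrsim n^{-1/2},\tag{B.1}
$$

and this also holds for $\eta=0$.

We have $J_n=O(\log n)$ and $\log k=\log n+O(\log\log n)$. For large $C$, degrees above $C\log n$ contribute $O(1/n)$ to Theorem 1. Lemma 2 therefore gives

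$$
\log R_{\rm kn}=\max_{j\ge1}\Big[-\alpha j+\tfrac12\min\{0,mI(j/m)-\log n\}\Big]+O(\log\log n).
$$

As a function of real $j$, the bracket is convex on $[0,J_n]$ and decreasing afterwards. Its values at $0$ and $J_n$ are $-\frac12\log n$ and $-\alpha J_n$. Its values at $1$ and $\lceil J_n\rceil$ fall short of these by at most $\alpha$. This proves part 1.

**Part 2:** The ratio $I(t)/t$ increases strictly from $0$ to $\infty$. Let $\tau^*$ solve $I(\tau^*)=2\alpha\tau^*$. Substituting $2\tau^*=\sinh s$ shows that $c^*=1/I(\tau^*)$. If $m/\log n\le c<c^*$, then $t=J_n/m$ exceeds $\tau^*$ by a fixed amount. Hence $\alpha J_n/\log n=\alpha t/I(t)$ is at most a constant smaller than $1/2$, and part 1 applies.

**Part 3:** Suppose that $m\ge m_0=c\log n$ with $c>c^*$. Choose $\tau<\tau^*$ with $\alpha\tau c>1/2$, and put $J=\lfloor\tau m_0\rfloor$. Use (3) with $d_j=\omega$ for $j\le J$ and $d_j=0$ otherwise. The bias is $O(e^{-\alpha J})=o(n^{-1/2})$.

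For $j\le\sqrt{m/2}$, Lemma 2 gives $m\sigma_j^2\le2j^2$. For $\sqrt{m/2}<j\le J$, we have $m=O(\log^2n)$, and Lemma 2 applied at $m_0$ gives

$$
\log(m\sigma_j^2)\le m_0I(j/m_0)+O(\log\log n)\le j\{I(\tau)/\tau+o(1)\}.
$$

Because $I(\tau)/\tau<2\alpha$, Lemma 1 bounds the standard deviation of the degree-$j$ term by $Cn^{-1/2}e^{-\delta j}$ for some $\delta>0$. Since $|P_j'|\le2j^2$, the same holds for the degree-$j$ part of the linear term in (1). It therefore suffices to linearize each fixed degree.

Fix $j$, write $g=g(x)$ and $m_x=nf_1(x)$, and set

$$
V_x=\frac{U_j(x)}{\ell_j(x)}-P_j(g)-P_j'(g)\frac{Z_x-N_xg}{m_x}.
$$

On the event $N_x\ge m_x/2$, expression (A.3), Lemma 2, and Taylor's theorem give

$$
V_x=O(1/m_x)+O\{(Z_x/N_x-g)^2\}+P_j'(g)(Z_x/N_x-g)(1-N_x/m_x).
$$

The complementary event has probability at most $e^{-m_x/8}$, and $V_x$ is bounded there. Thus $\mathrm EV_x^2=O(m^{-2})$. Each $V_x$ has mean zero and a monotone conditional mean. By (A.2),

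$$
\mathrm E\Big(\sum_x\omega(x)V_x\Big)^2=O\{1/(km^2)\}=o(1/n).
$$

This proves (1). The same variance bounds, applied to one stratum, give $\max_x\mathrm E(\widehat b(x)-b(x))^2=O(1/m)$. ∎

## Appendix C. Proof of Theorem 3

Take $\eta\ge0$. Part 2 follows from part 1 because $H(z)\sim2z/\pi$ as $z\to0$. The first claim of part 3 also follows from part 1.

### C.1 The coefficients

We map the unit circle to a vertical line, as in the three-lines arguments for Poisson mixtures in [15]. A cotangent term lets us exploit the lower bound on the Poisson mean.

**Lemma 3.** *For $\nu>0$ and $s_0\in(0,\frac12]$, put*

$$
A=\frac\nu{s_0},\qquad\Lambda=\frac{\pi^2\nu}{\sin^2\pi s_0},\qquad\Psi(s)=\pi\nu\cot\pi s+\Lambda s.
$$

*For large $A$ there is a real sequence $(e_N)$ with $e_0=1$ such that, uniformly as $A\to\infty$,*

$$
\sup_{Q\ge\nu}\big|\mathrm E_{N\sim\mathrm{Poi}(Q)}e_N\big|\le e^{-(1-o(1))\Psi(s_0)},\qquad\sup_N|e_N|\le e^{\Lambda/2-\Psi(s_0)+o(\Lambda)}.
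$$

*Proof:* Note that $\Psi'(s_0)=0$, $\Lambda\ge A/s_0$, and $\Psi(s_0)\ge A$. Set $M=\lceil A^{3/4}\rceil$ and

$$
h(s)=\Big(\frac{2s_0}{s+s_0}\Big)^Me^{M(s-s_0)/(2s_0)},\qquad\widetilde e_N=\frac1{is_0}\int_{\Re s=1/2}(1-1/s)^Ne^{\Psi(s)}h(s)\,ds.
$$

The $\widetilde e_N$ are real by conjugation symmetry. For $0\le u\le1/2$,

$$
s_0^{-1}\int_{\Re s=u}|h(s)|\,|ds|\le\pi2^Me^{Mu/(2s_0)}.
$$

On $\Re s=1/2$ we have $|1-1/s|=1$ and $\Re\cot\pi s=0$. Hence $|\widetilde e_N|\le e^{\Lambda/2+o(\Lambda)}$.

Taking a Poisson expectation replaces $(1-1/s)^N$ by $e^{-Q/s}$. The exponent becomes

$$
-(Q-\nu)/s+\nu(\pi\cot\pi s-1/s)+\Lambda s.
$$

For $Q\ge\nu$, its real part is bounded above on $0<\Re s\le1/2$ and vanishes on the imaginary axis away from the origin. By Cauchy's theorem and dominated convergence, we may move the contour to that axis. This gives $|\mathrm E\widetilde e_N|\le\pi2^M=e^{o(A)}$.

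It remains to bound $\widetilde e_0$ from below. Moving its contour to $s=s_0(1+iy)$ gives

$$
e^{-\Psi(s_0)}\widetilde e_0=\int_{\mathbb R}e^{D(y)}(1+iy/2)^{-M}e^{iMy/2}\,dy,\qquad D(y)=\Psi(s_0(1+iy))-\Psi(s_0).
$$

The identity $\Re\cot(a+ib)=\sin2a/(\cosh2b-\cos2a)$ shows that $\Re D\le0$. On $|s-s_0|\le s_0/2$ we have $|\pi\nu\cot\pi s|=O(A)$. Cauchy's estimates then give $D(y)=-ay^2+O(A|y|^3)$ for $|y|\le1/4$, with $a$ real and $a=O(A)$.

On $|y|\le A^{-0.35}$, the integrand therefore has argument $o(1)$ and positive real part. On $|y|\le A^{-1/2}$, its real part is bounded below by a positive constant. The range $|y|>A^{-0.35}$ contributes at most

$$
2\pi(1+A^{-0.7}/4)^{-(M-2)/2}=o(A^{-1/2})
$$

in absolute value. Thus $\widetilde e_0\gtrsim A^{-1/2}e^{\Psi(s_0)}$, and $e_N=\widetilde e_N/\widetilde e_0$ has the required properties. ∎

### C.2 Upper bounds on the error

Fix a small $\varepsilon>0$, and let the subsample size in Section 4 be Poisson with mean $(1-\varepsilon)n$. If it exceeds $n$, set every $\widehat T_x$ to zero. That event has probability $e^{-\Omega(n)}$, and the coefficients used below are $e^{o(n)}$. We may therefore analyze an unrestricted Poisson sample, with exponentially small error.

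In that sample the strata are independent and $N'_x\sim\mathrm{Poi}(Q_x)$, where

$$
Q_x=(1-\varepsilon)nf_1(x)\{g(x)+e^{-\eta}(1-g(x))\}\ge(1-\varepsilon)e^{-\eta}m.
$$

Writing $T_x=T(g(x))$, the bias of $\widehat T_x$ is $-T_x\mathrm Ee_{N'_x}$.

**Rate:** Let $\bar z=\min(z,1)$. Apply Lemma 3 with $\sin\pi s_0=\bar z$ and $\nu=(1-\varepsilon)\bar z^2\log n/\pi^2$. Then $Q_x\ge\nu$, $A\to\infty$, $\Lambda=(1-\varepsilon)\log n$, and $\Psi(s_0)=\Lambda H(z)$. Since $k=n^{1-o(1)}$, the root mean squared error of (4) is at most

$$
e^{-(1-o(1))\Psi(s_0)}+Ck^{-1/2}\big\{1+e^{\Lambda/2-\Psi(s_0)+o(\Lambda)}\big\}\le n^{-(1-\varepsilon-o(1))H(z)}.
$$

As $\varepsilon$ is arbitrary, the left inequality in part 1 follows.

**Efficiency:** Apply Lemma 3 with $s_0=1/2$ and $\nu=(1-\varepsilon)^2e^{-\eta}m$, and use $e'_N=(1-\varepsilon)^Ne_N$ in (4). The $\mathrm{Poi}(Q)$ mean of $e'_N$ is $e^{-\varepsilon Q}$ times the $\mathrm{Poi}((1-\varepsilon)Q)$ mean of $e_N$. If $\liminf m/\log n>e^\eta/\pi^2$ and $\varepsilon$ is small enough, then

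$$
|\mathrm Ee'_{N'_x}|\le e^{-(1-o(1))\pi^2\nu/2}=o(n^{-1/2}),\qquad\mathrm E(e'_{N'_x})^2\le e^{o(m)-\varepsilon Q_x}.
$$

For the analysis, set $\bar Y'_x=T_x$ when $N'_x=0$, which does not change (4). Then

$$
\widehat T_x-T_x=\frac{N'_x(\bar Y'_x-T_x)}{Q_x}+r_x,\qquad r_x=(\bar Y'_x-T_x)\Big(1-\frac{N'_x}{Q_x}\Big)-e'_{N'_x}\bar Y'_x.
$$

The $r_x$ are independent, with means $o(n^{-1/2})$ and second moments $O(m^{-2})$. Hence $\mathrm E(\sum_x\omega(x)r_x)^2=o(1/n)$.

Finally, average the estimator over the subsampling and retention, given the data. This cannot increase the second moment of the remainder. Observation $i$ is retained with probability $(1-\varepsilon)e^{\eta(Y_i-1)}$, up to an exponentially small error, and

$$
\frac{e^{\eta(Y-1)}\{Y-T(g)\}}{g+e^{-\eta}(1-g)}=T'(g)(Y-g).
$$

The averaged estimator therefore satisfies (1).

### C.3 Lower bound on the error

We use a standard testing argument. Suppose that two priors give data distributions within total variation distance $1/4$. Suppose also that under each prior, with probability at least $0.9$, the parameter belongs to the model and the target lies within $\Delta/4$ of a constant, the two constants being $\Delta$ apart. An estimator with maximum root mean squared error $R$ gives a test with each error probability at most $0.1+16R^2/\Delta^2$. The two error probabilities sum to at least $3/4$, so $R\gtrsim\Delta$.

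**The priors:** Fix small $\varepsilon,\beta>0$, and then a sufficiently small $\delta>0$. By A1, there is a set $\mathcal A$ of at most $\delta k$ strata with $|\sum_{x\in\mathcal A}\omega(x)|\gtrsim\delta$. Let the numbers of events and non-events in stratum $x$ be independent Poisson variables with means $u_x$ and $v_x$.

Set $v_x=(1+\varepsilon)m$, and then increase $v_x$ in one stratum outside $\mathcal A$ until $\sum_xv_x=(1+\varepsilon/2)n$. This is possible because $\kappa<1$. Set $u_x=0$ outside $\mathcal A$ and $u_x=\xi_x^2$ on $\mathcal A$, with the $\xi_x$ independent.

Under the first prior, $\xi\sim N(0,1/(2\beta))$. Under the second, its density relative to this normal law is $1+\frac12(\cos B\xi-\mathrm E_0\cos B\xi)$, where

$$
B^2=\frac{\log n}{\gamma_\beta},\qquad\gamma_\beta=\frac{1-(1+\beta)^{-1/2}}{2\beta}.
$$

Under either prior, $\mathrm E\sum_xu_x\le\delta n/\beta$. For small $\delta$, we thus have $\sum_xu_x\le\varepsilon n/2$ with probability at least $0.99$. On this event, $f_1(x)\propto u_x+v_x$ satisfies A2. With probability tending to one, the Poisson sample has at least $n$ observations. Any estimator for the original experiment can then be applied to $n$ of them chosen at random.

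**Closeness:** Under the first prior, draw $Z\sim\mathrm{Poi}(\xi^2)$ and then draw $\xi'$ from the posterior given $Z$. The marginal probability of $Z=l$ is proportional to $\Gamma(l+\frac12)/\{l!(1+\beta)^l\}$. Summing over $l$ and using $l!\,\Gamma(l+\frac12)=\sqrt\pi(2l)!/4^l$ shows that $(\xi,\xi')$ has density proportional to

$$
e^{-(1+\beta)(\xi^2+\xi'^2)}\cosh\big(2\sqrt{1+\beta}\,\xi\xi'\big).
$$

This is an equal mixture of two bivariate normal laws with variances $1/(2\beta)$ and correlations $\pm(1+\beta)^{-1/2}$. The chi-square divergence in one stratum is therefore

$$
\tfrac14\operatorname{Var}_0\big(\mathrm E_0[\cos B\xi\mid Z]\big)\le\mathrm E_0[\cos B\xi\cos B\xi']\le e^{-\gamma_\beta B^2}=1/n.
$$

The total divergence is at most $e^\delta-1$, so the total variation distance is at most $1/4$ for small $\delta$.

**Separation:** Put $\zeta^2=(1+\varepsilon)e^{-\eta}m$. On $\mathcal A$, where $g=u/(u+v)$,

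$$
1-T(g)=\frac{\zeta^2}{\xi^2+\zeta^2}=\int_0^\infty\zeta e^{-\zeta s}\cos(s\xi)\,ds.
$$

Also,

$$
\operatorname{Cov}_0(\cos s\xi,\cos B\xi)=e^{-(s^2+B^2)/(4\beta)}\{\cosh(sB/(2\beta))-1\}\ge0.
$$

For large $n$ and $s\in[B-1,B]$, this covariance is at least $\frac14e^{-1/(4\beta)}$. The prior means of $\phi$ therefore differ by $\Delta\gtrsim e^{-\zeta B}$, while its prior standard deviations are $O(k^{-1/2})$.

If $\Delta\ge Ck^{-1/2}$ for a large constant $C$, the testing argument gives $R_{\rm un}\gtrsim\Delta$. Otherwise, (B.1) gives $R_{\rm un}\gtrsim\Delta/\sqrt m$. In both cases,

$$
\log(1/R_{\rm un})\le(1+o(1))\sqrt{(1+\varepsilon)e^{-\eta}m\log n/\gamma_\beta}.
$$

Let $\varepsilon,\beta\to0$, so that $\gamma_\beta\to1/4$. Together with (B.1), this proves the right inequality in part 1. ∎

## Appendix D. Proof of Theorem 4

Write $\bar\rho=\tanh(\bar\eta/4)$.

**Upper bounds:** Use the estimators of Theorem 2 with the weights $d_j$ chosen for $\bar\eta$, and let the $t_j$ vary with $\eta$. For $|\eta|\le\bar\eta$, we have $|t_j|\le\bar\rho^{\,j-1}/2$. The termwise bounds in Appendices A and B therefore also bound the supremum over $\eta$ of the error, up to a constant. Taking $w\equiv1$ and $L_0\equiv0$ gives an estimator $\widehat\mu(\eta)$ with the same guarantee.

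Because $T_\eta(g)$ is nondecreasing in $\eta$ and $|w|\le1$,

$$
|\phi(\eta)-\phi(\eta')|\le|\mu(\eta)-\mu(\eta')|.\tag{D.1}
$$

Let $\widehat\eta$ minimize $|\widehat\mu(\eta)-\mu|$ over $[-\bar\eta,\bar\eta]$. The error of $\widehat\phi(\widehat\eta)$ is then at most

$$
\sup_\eta|\widehat\phi(\eta)-\phi(\eta)|+2\sup_\eta|\widehat\mu(\eta)-\mu(\eta)|.
$$

This proves both upper bounds.

**Lower bound:** The variance condition gives two sets of strata, each with target mass bounded away from zero, on which the values of $w$ are separated by a constant. By A1, we can take parts of them to form a set $\mathcal A$ with

$$
f_0(\mathcal A)\le\tfrac12\min(\mu,1-\mu),\qquad\sum_{x\in\mathcal A}f_0(x)\{w(x)-\bar w\}^2\gtrsim1,
$$

where $\bar w$ is the $f_0$-weighted average of $w$ on $\mathcal A$. Choose an admissible $f_1$ that equals $\kappa/k$ on $\mathcal A$, and put $\eta_1=\bar\eta-1/\log n$.

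Take $j=\lceil J_n+C\log\log n\rceil$. Convexity gives $mI(j/m)\ge(j/J_n)\log n$, so Lemma 2 implies $k\ell_j\to0$ for large $C$. On $\mathcal A$, use the two priors of Appendix A with $\epsilon_x=\{w(x)-\bar w\}/2$. By the first inequality in (A.5), the total variation distance between the data distributions tends to zero.

Since $\sum_{x\in\mathcal A}f_0(x)\epsilon_x=0$, the two priors give $\mu(\eta_1)$ the same mean. Outside $\mathcal A$, set $g$ equal to the constant that makes this mean $\mu$. That constant is bounded away from $0$ and $1$, so $\mu'(\eta)\gtrsim1$ near $\eta_1$.

Under either prior, $\mu(\eta_1)=\mu+O_P(k^{-1/2})$. With probability tending to one, the equation $\mu(\eta)=\mu$ therefore has a solution in $[-\bar\eta,\bar\eta]$. By (D.1), the calibrated risk equals $\phi(\eta_1)+O_P(k^{-1/2})$.

The prior standard deviations of $\phi(\eta_1)$ are $O(k^{-1/2})$, and its prior means differ by

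$$
\Delta=\frac{|t_j(\eta_1)|}4\sum_{x\in\mathcal A}f_0(x)\{w(x)-\bar w\}^2=\bar\rho^{\,J_n}(\log n)^{O(1)}.
$$

Below the threshold, Theorem 2 gives $\Delta\sqrt k\to\infty$. The testing argument in Appendix C.3 yields $R_{\rm cal}\gtrsim\Delta$. ∎
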